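# The Rate of Convexification of Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a nonatomic probability space, the integrable random variables that dominate a benchmark in the second order form the closed convex hull of those that dominate it in the first order. We study how many terms a convex combination needs in order to approximate every element of the second order set with a given accuracy in $\mathcal L_1$. For every nonconstant integrable benchmark we bound this number from below by an explicit function of the quantiles. The same function, multiplied by an iterated logarithm and an absolute constant, is an upper bound when a seven times larger error is allowed. In the class of all benchmarks the iterated logarithm cannot be improved. We also identify the benchmarks that admit a given polynomial rate.

**Keywords:** Stochastic Dominance, Convexity, Rate of Approximation, Quantile Function.

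## 1 Dominance Relations and Convex Hulls

For an integrable random variable $X$ put $F_X(\eta)=\mathbb P[X\le\eta]$ and $F^{(2)}_X(\eta)=\mathbb E(\eta-X)_+$. First order dominance $X\succeq_{(1)}Y$ means that $F_X\le F_Y$. Second order dominance $X\succeq_{(2)}Y$ means that $F^{(2)}_X\le F^{(2)}_Y$. If in addition the means are equal, we obtain the convex order, written $X\le_{\rm cx}Y$.

Dentcheva and Ruszczyński [2] proved that, on a nonatomic space, the set defined by a second order constraint is the closed convex hull of the set defined by the first order constraint. The analogous statement for the convex order goes back to Ryff [13]. Versions for distributions are due to Mao and Wang [10], Logvaneva and Tselishchev [8], and Johnston and McSwiggen [5]. Convex hulls without closure were studied, for symmetric norms, by Kalton and Sukochev [6].

Less is known when the number $n$ of terms is fixed. Maurey's sampling argument [12] gives the error $O(n^{-1/2})$ for square integrable benchmarks, and negatively dependent couplings give $O(1/n)$ for bounded ones; see [10, 16]. Mao, Wang and Wang [9] showed that for a uniform benchmark three terms represent every distribution below it in the convex order. No finite number of terms does so for a benchmark bounded on one side only [5, 8].

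We estimate the error from both sides for every integrable benchmark. The estimates use one explicit modulus $\theta_n$ of the quantile function. The worst error with $n$ terms is at least $\theta_n$, and it has exactly that order when $\theta_n$ is of the order of a power of $n$ (Theorem 1 and Corollary 1). Our main result, Theorem 2, needs no regularity. If $k$ is the first index with $\theta_k\le\varepsilon$, then accuracy $\varepsilon$ requires $k$ terms, while accuracy $7\varepsilon$ is reached with
$$Ck\log\log(k\sigma/\varepsilon)$$
terms. Here $\sigma=\mathbb E(Y-\mathbb EY)_+$ and $0<\varepsilon<\sigma/3$. Theorem 3 shows that the iterated logarithm is needed. We know of no earlier two-sided estimate valid for all benchmarks.

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is nonatomic and $Y\in\mathcal L_1$ is not constant. The norm and the distance in $\mathcal L_1$ are $\|\cdot\|$ and $d$. The letter $C$ denotes absolute constants, $\sim$ denotes equality in distribution, and $\asymp$ denotes equality up to factors depending only on $Y$. We write $q_X$ for the quantile function of $X$ and $L_X(t)=\int_0^tq_X$, with $q=q_Y$ and $L=L_Y$. The same notation is used for distributions. The functions $L_X$ and $F^{(2)}_X$ are convex conjugates [11]. On a nonatomic space every $X$ equals $q_X(U)$ for some $U$ uniform on $(0,1)$.

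## 2 Sets of $n$-Term Combinations

Let $A_{(i)}(Y)=\{X\in\mathcal L_1:X\succeq_{(i)}Y\}$, $i=1,2$. The set $A_{(2)}(Y)$ is convex and closed, and it contains $A_{(1)}(Y)$. Denote by $\operatorname{conv}_nA$ the set of convex combinations of at most $n$ elements of $A$. We study the Hausdorff distance
$$\Delta_n=\Delta_n(Y)=\sup_{X\in A_{(2)}(Y)}d\big(X,\operatorname{conv}_nA_{(1)}(Y)\big).$$
It is nonincreasing in $n$. Comparing $X$ with $\max(X,Y)$ and using $\mathbb E(\mathbb EY-X)_+\le\sigma$, we get $\Delta_1\le2\sigma$.

Formulae of the following kind are known; see [3] and [8, Lemma 4].

**Lemma 1** *For every $W\in\mathcal L_1$,*
$$d(W,A_{(2)}(Y))=\sup_{\eta}\big(F^{(2)}_W(\eta)-F^{(2)}_Y(\eta)\big)=\max_{0\le t\le1}\big(L(t)-L_W(t)\big).$$

**Proof.** By conjugacy the last two expressions have a common value $v\ge0$. Since $F^{(2)}_W(\eta)$ is 1-Lipschitz in $W$, the distance is at least $v$. If $v>0$, choose $c$ with $F^{(2)}_W(c)=v$. Then $W'=\max(W,c)$ satisfies $\|W'-W\|=v$ and $F^{(2)}_{W'}=(F^{(2)}_W-v)_+\le F^{(2)}_Y$. $\square$

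The next lemma allows us to randomize, although $\Omega$ is fixed.

**Lemma 2** *For $X\in\mathcal L_1$ and nonnegative $\alpha_1,\dots,\alpha_n$ with sum 1,*
$$d\Big(X,\sum_j\alpha_jA_{(1)}(Y)\Big)=\inf_{Y_1,\dots,Y_n\sim Y}\mathbb E\Big(\sum_j\alpha_jY_j-X\Big)_+ .$$
*The infimum does not change if it is taken over all vectors $(X',Y_1,\dots,Y_n)$, on arbitrary probability spaces, with $X'\sim X$ in place of $X$.*

**Proof.** Any $Z_j=q_{Z_j}(U_j)\in A_{(1)}(Y)$ satisfies $Z_j\ge q(U_j)$, which gives the inequality $\ge$. Conversely, the variables $Y_j+(X-\sum_i\alpha_iY_i)_+$ belong to $A_{(1)}(Y)$, and their combination is $\max(X,\sum_i\alpha_iY_i)$.

Now take a vector on another space and divide $\mathbb R$ into intervals $I$ of length $\tau$. Each event $\{X\in I\}$ of positive probability is nonatomic. It therefore carries a vector with the conditional distribution of $(X',Y_1,\dots,Y_n)$ given $X'\in I$. Together these form a copy of the vector on $\Omega$ whose first coordinate is within $\tau$ of $X$. $\square$

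The two lemmas imply, for any integrable $Y'$, that
$$\Delta_n(Y)\le\Delta_n(Y')+2\int_0^1|q-q_{Y'}|.\tag{1}$$

**Example 1** Let $Y$ take the values 0 and 1, with mean $1/(2n)$. In a combination of $n$ elements of $A_{(1)}(Y)$ some weight is at least $1/n$. The combination is then at least $1/n$ with probability at least $1/(2n)$. Thus it stays away from the constant $\mathbb EY\in A_{(2)}(Y)$.

The obstacle is that the mean lies too close to one end of the range. This is the mean condition of complete mixability [15]. Our modulus measures its violation on all quantile intervals. Let $m_{ab}$ be the average of $q$ on $(a,b)$. Define $\theta_n=\theta_n(Y)$ as the supremum, over $0<a<b<1$, of the two integrals
$$\int_a^b\Big[q(u)-q(a+)-n\big(m_{ab}-q(a+)\big)\Big]_+du,\qquad \int_a^b\Big[q(b-)-q(u)-n\big(q(b-)-m_{ab}\big)\Big]_+du .$$
The sequence $\theta_n$ is nonincreasing, and $\theta_1\ge\sigma$. It is unchanged when $Y$ is shifted or replaced by $-Y$. Monotonicity in $\eta$ and a passage to the limit give
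$$\int_a^b\big[q-\eta-n(m_{ab}-\eta)\big]_+\le\theta_n\qquad\text{for }0\le a<b\le1\text{ and real }\eta\le q(a+).\tag{2}$$

In the definition of $\theta_n$, each integrand is at most $|q-m_{ab}|$. By Markov's inequality it vanishes outside a set of measure at most $(b-a)/n$. Hence
$$\theta_n\le\sup_{|E|\le1/n}\int_E|q|+\frac{\|Y\|}{n}\longrightarrow0 .\tag{3}$$

## 3 Polynomial Rates

We first compare the quantile function with its running averages.

**Lemma 3** *Suppose that $0<t<1$ and $q(t)=0$. Put $S(u)=L(u)-L(t)\ge0$ and $H(u)=S(u)/|u-t|$. Then, for every $k\ge1$,*
$$\int_0^1\big(|q|-4kH\big)_+\le6\theta_k .$$

**Proof.** By reflection it suffices to bound the integral over $(t,1)$ by $3\theta_k$. Where $S(u)>S(1)/2$ we have $H(u)\ge m_{t1}/2$, so this part contributes at most $\theta_k$ by (2).

Suppose that $0<S(u)\le S(1)/2$ and $q(u)>4kH(u)$. Choose $b>u$ with $S(b)=2S(u)$. Then $km_{tb}\le2kH(u)<q(u)/2$, and (2) gives $\theta_k\ge\frac12\int_u^bq=S(u)/2$. The remaining contribution therefore comes from $\{u>t:S(u)\le2\theta_k\}$. The integral of $q$ over this set is at most $2\theta_k$. $\square$

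**Theorem 1** *For all positive integers $n$, $k$ and $r$,*
$$\theta_n\le\Delta_n\qquad\text{and}\qquad\Delta_{n+r}\le6\theta_k+e^{-r/(12k)}\Delta_n .\tag{4}$$

**Proof.** *The lower bound.* Fix $0<a<b<1$ and shift $Y$ so that $q(a+)=0$. Let $X=m_{ab}$ on $\{a<U<b\}$ and $X=q(U)$ elsewhere. Then $X\le_{\rm cx}Y$ by Jensen's inequality. Consider $Z=\sum_{j=1}^n\alpha_jY_j$ with $Y_j\sim Y$, and the event
$$T=\{U\le a\}\cup\Big\{\sum_j\alpha_j(Y_j)_+>X_+\Big\}.$$
We have $X_+=0$ on $\{U\le a\}$ and $\mathbb E[X_-1_T]=\mathbb EY_-\ge\mathbb E[(Y_j)_-1_T]$. Therefore
$$\mathbb E(Z-X)_+\ge\mathbb E[(Z-X)1_T]\ge\mathbb E\Big(\sum_j\alpha_j(Y_j)_+-X_+\Big)_+\ge\sum_j\mathbb E\big(\alpha_j(Y_j)_+-X_+\big)_+ .$$
The last step uses the superadditivity of $y\mapsto(y-x)_+$ on $[0,\infty)$ for $x\ge0$. Any integrable $V$ and $W$ satisfy
$$\mathbb E(V-W)_+=\int\mathbb P[W\le s<V]\,ds\ge\int(F_W-F_V)_+=\int_0^1(q_V-q_W)_+ .$$
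It follows that
$$\mathbb E(Z-X)_+\ge\sum_j\int_a^b(\alpha_jq-m_{ab})_+\ge\int_a^b(q-nm_{ab})_+ .$$
The same argument for $-X$ and $-Y_j$ bounds $\mathbb E(X-Z)_+$ from below by the second integral defining $\theta_n$. Since $\mathbb E(X-Z)_+=\mathbb E(Z-X)_+$, Lemma 2 yields $\Delta_n\ge\theta_n$.

*The upper bound.* We remove one comonotone copy of $Y$ at a time, in the spirit of the method of Frank and Wolfe [4]. Let $X=x(U)\in A_{(2)}(Y)$, where $x=q_X$. Put $\lambda=1/(12k)$ and define $W$ by
$$X=\lambda q(U)+(1-\lambda)W .$$
We claim that $(1-\lambda)\,d(W,A_{(2)}(Y))\le6\lambda\theta_k$. The number $(1-\lambda)L_W(t)$ is the minimum of $\int_E(x-\lambda q)$ over sets $E\subset(0,1)$ of measure $t$. By Lemma 1 it suffices to prove, for each such $E$, that
$$\int_Eq-L(t)\le6\theta_k+12kG,\qquad\text{where }G=\int_Ex-L(t).\tag{5}$$

This is clear for $t=0$ and $t=1$. Otherwise shift $X$ and $Y$ so that $q(t)=0$. Set
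$$D=E\,\triangle\,(0,t),\qquad s=L_X(t)-L(t),\qquad\tilde x(u)=\operatorname{sign}(u-t)\,x(u).$$
The left side of (5) is $\int_D|q|$. Moreover, $0\le s\le G=s+\int_D\tilde x$. With $S$ and $H$ as in Lemma 3, the monotonicity of $x$ and the inequality $L_X\ge L$ give
$$|u-t|\,\tilde x(u)\ge L_X(u)-L_X(t)\ge S(u)-s .\tag{6}$$
Thus $H\le2\tilde x$ on $\{S\ge2s\}$. The integral of $|q|$ over $\{S<2s\}$ is at most $4s$.

The set $\{\tilde x<0\}$ is empty or is an interval with ends $t$ and $u_0$. In the latter case (6) gives $\int\tilde x_-=L_X(t)-L_X(u_0)\le s$. In both cases $\int_D\tilde x_+\le G$. Lemma 3 now yields
$$\int_D|q|\le4s+6\theta_k+8k\int_D\tilde x_+\le6\theta_k+12kG .$$
This proves the claim. Consequently $\Delta_{n+1}\le6\lambda\theta_k+(1-\lambda)\Delta_n$, and iteration gives (4). $\square$

By (3) and (4), $\Delta_n\to0$. In particular, we recover the convexification theorem of [2].

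**Corollary 1** *Let $\varphi_n>0$ be nonincreasing, with $\varphi_n\le D\varphi_{2n}$ for some $D$ and all $n$. Then $\Delta_n=O(\varphi_n)$ if and only if $\theta_n=O(\varphi_n)$. If $\theta_n\asymp\varphi_n$, then $\Delta_n\asymp\varphi_n$.*

**Proof.** In view of the lower bound, it suffices to assume $\theta_n\le\varphi_n$ and prove $\Delta_n=O(\varphi_n)$. Choose an integer $r$ with $e^{-r}\le1/(2D)$ and put $n_i=12r2^i$. By (4),
$$\Delta_{n_{i+1}}\le6\varphi_{2^i}+\Delta_{n_i}/(2D).$$
Since $\Delta_{n_0}\le2\sigma\le2\varphi_1$, induction gives $\Delta_{n_i}\le12D\varphi_{2^i}$. The other indices are covered by monotonicity and the condition on $\varphi$. $\square$

**Example 2** If $Y$ takes finitely many values, then $\Delta_n\asymp1/n$. The bound $\theta_n=O(1/n)$ follows from (3). For the converse, take an interval of fixed length $\ell$ on which $q$ has two values at distance $g$. Place it so that the upper value occupies the fraction $1/(2n)$ of it. Then $\theta_n\ge\ell g/(4n)$.

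**Example 3** If $Y$ is uniform on $[0,1]\cup[2,3]$, then $\Delta_n\asymp n^{-2}$. By symmetry we consider the first integral only, and we take $n\ge6$. Only intervals with values $[1-x,1]\cup[2,2+y]$, where $x,y>0$, contribute. For them
$$\frac x2+\frac y{x+y}\le m_{ab}-q(a+)\le x+\frac{2y}{x+y}.$$
The integrand vanishes below the gap. It vanishes everywhere unless $x<6/n$ and $y<36/n^2$. For $x=1/(4n)$ and $y=1/(32n^2)$ the integral is at least $y/4$.

**Example 4** If $\mathbb P[Y>y]=y^{-s}$ for $y\ge1$, where $s>1$, then $\Delta_n\asymp n^{1-s}$. The conditional mean on $[x,z]$ lies between $x+c\min(z-x,x)$ and the midpoint, with $c=c(s)>0$. For large $n$ this gives $\theta_n\le\mathbb E(Y-cn)_+$. Inequality (2) on $(0,1)$ with $\eta=0$ gives $\theta_n\ge\mathbb E(Y-n\mathbb EY)_+$.

For a general benchmark with $\theta_k\le\varepsilon$, Theorem 1 reaches accuracy $7\varepsilon$ with about $k\log(\sigma/\varepsilon)$ terms. To replace the logarithm by an iterated one, we shall remove many copies of $Y$ at once.

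## 4 Balanced Distributions

We need an auxiliary class of distributions. For a distribution $\mu$ and an interval $J$, let $\mu_J$ be the conditional distribution on $J$. Given an integer $K$, call $\mu$ *$K$-balanced* if it has two properties:

- its quantile function is finite, continuous and strictly increasing on $[0,1]$;
- for each nondegenerate interval $J$ in the support, the mean of $\mu_J$ is at least $|J|/K$ away from both ends of $J$.

Applying the second property on both sides of the median of $\mu_J$, we obtain
$$\int|y-z|\,\mu_J(dy)\ge\frac{|J|}{2K}\qquad\text{for all }z\in\mathbb R.\tag{7}$$

We use two known facts about couplings.

(a) If $\nu\le_{\rm cx}\nu'$, then there are $Z\sim\nu$ and $Z'\sim\nu'$ with $\mathbb E[Z'|Z]=Z$ (Strassen [14]).

(b) Finitely many distributions, each carried by an interval of length $h$, can be coupled so that the sum is carried by an interval of length $h$ (compare [16]). To see this, couple each new term countermonotonically with the preceding sum. The new sum is a difference of two nondecreasing functions of one uniform variable, each with oscillation at most $h$. The construction uses only quantile functions, so it is measurable in the distributions.

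Call $\kappa$ *admissible* if there is an interval $J$ in the support of $\mu$ such that $\kappa$ is a finite mixture of distributions $\mu_I$ with $I\subset J$ and $|I|\ge|J|/2$.

**Lemma 4** *Let $\mu$ be $K$-balanced, let $\kappa$ be admissible with mean $m$, and put $M=128K$. For every $\tau>0$ there are $V_1,\dots,V_M\sim\kappa$ with $\big|\frac1M\sum_jV_j-m\big|\le\tau$.*

**Proof.** Put $h_l=2^{-l}|J|$ and $\gamma_l=h_l/(8K)$. We build a tree of distributions whose root, at level 0, is $\kappa$. For $l\ge1$, divide each interval $I$ of the mixture into $2^l$ intervals $I'$ of equal length. The distributions $\mu_{I'}$ are the nodes of level $l$. Every node is a mixture $\beta=\sum_i\pi_i\beta_i$ of its children. Descending with the probabilities $\pi_i$ defines a random node of each level, whose average is $\kappa$. A node $\beta$ of level $l$ is carried by an interval of length $h_l$. By (7), its mean $m_\beta$ satisfies $F^{(2)}_\beta(m_\beta)\ge\gamma_l$.

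For $V\sim\beta$ and $0<\gamma\le F^{(2)}_\beta(m_\beta)$, choose $z_-\le m_\beta\le z_+$ with $\mathbb E(z_--V)_+=\mathbb E(V-z_+)_+=\gamma$. Let $\beta^\gamma$ be the distribution of the projection of $V$ on $[z_-,z_+]$. It has mean $m_\beta$, and
$$F^{(2)}_{\beta^\gamma}(\eta)=\max\big\{0,\ \eta-m_\beta,\ F^{(2)}_\beta(\eta)-\gamma\big\}.$$
We claim that for a node of level $l$ and $\gamma=\gamma_l$,
$$Z\le_{\rm cx}\beta^\gamma,\quad\mathbb E\xi=0,\quad|\xi|\le\frac\gamma4\quad\Longrightarrow\quad Z+\xi\le_{\rm cx}\beta^{\gamma/2}\le_{\rm cx}\sum_i\pi_i\beta_i^{\gamma/2}.\tag{8}$$
Indeed, $Z\in[z_-,z_+]$, and on this interval $F^{(2)}_{Z+\xi}-F^{(2)}_\beta\le-3\gamma/4$. The difference is 1-Lipschitz, so it is at most $-\gamma/2$ on $[z_--\gamma/4,z_++\gamma/4]$. Outside the latter interval $F^{(2)}_{Z+\xi}(\eta)=(\eta-m_\beta)_+$. This proves the first relation. The second holds because a maximum of averages does not exceed the average of the maxima.

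Divide the indices $1,\dots,M$ into two groups of size $n=64K$. Each index $j$ has a random state $(B_j,Z_j)$. We say that it is at level $l$ if $B_j$ is distributed as the random node of level $l$ and, conditionally on $B_j=\beta$, we have $Z_j\le_{\rm cx}\beta^{\gamma_l}$. Initially $B_j=\kappa$ and $Z_j=m$. Define the residual
$$\xi=\frac1n\sum_{j=1}^M(m-Z_j).$$
The groups will move alternately, one level at a time. We maintain the following condition: before a group leaves level $l$, we have $|\xi|\le2h_l/n=\gamma_l/4$, and $\xi$ has conditional mean zero given the states of that group. At the start $\xi=0$.

Let $j$ belong to the moving group. Apply (8) and (a) conditionally on $B_j=\beta$. We obtain a transition kernel from $(B_j,Z_j+\xi)$ to a variable $Z_j'$ with conditional mean $Z_j+\xi$. Given $B_j=\beta$ alone, $Z_j'$ has the distribution $\sum_i\pi_i\beta_i^{\gamma_{l+1}}$.

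Conditionally on the entire past, draw the $n$ variables $Z'_j$ from these kernels, coupled as in (b) with $h=h_l$. Then draw each child $B_j'$ from the conditional distribution of the mixture component given $(B_j,Z_j')$. The group is now at level $l+1$. The new residual is
$$\xi'=-\frac1n\sum_{j\text{ in the group}}(Z'_j-Z_j-\xi).$$
It has conditional mean zero given the past, which includes the states of the other group. By (b), $|\xi'|\le h_l/n=2h_{l+1}/n$. The other group is at level $l$ or $l+1$, so the condition is preserved.

When both groups are at level $l$, draw $V_j$ from $B_j$. Then $V_j\sim\kappa$ and $|V_j-Z_j|\le h_l$. Hence $|\frac1M\sum_jV_j-m|\le2h_l$, and we take $l$ large. $\square$

The reduction to two atoms in the next proof is the bi-pooling argument of [1, 7].

**Lemma 5** *Let $\mu$ be $K$-balanced, $M=128K$, and $X\succeq_{(2)}\mu$. For every $\tau>0$ there are $V_1,\dots,V_M\sim\mu$ on $\Omega$ such that $\mathbb E\big(\frac1M\sum_jV_j-X\big)_+\le\tau$.*

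**Proof.** By Lemma 2 the assertion concerns only the distribution $\nu$ of $X$, and it is preserved under finite mixtures. If $\mathbb EX$ exceeds the mean of $\mu$, replace $X$ by $\min(X,c)$, with $c$ chosen to make the means equal. Then $X\le_{\rm cx}\mu$. Approximating $X$ by conditional expectations, we may assume that it takes values in a finite set. The distributions on this set that are below $\mu$ in the convex order form a compact convex set of finite dimension. We may therefore assume that $\nu$ is an extreme point of it.

The function $F^{(2)}_\mu$ is differentiable. Wherever its convex minorant $F^{(2)}_\nu$ touches it, the minorant is differentiable and has the same derivative. Thus all atoms of $\nu$ lie in the open set $\{F^{(2)}_\nu<F^{(2)}_\mu\}$, and each component $J$ of this set satisfies $\nu(J)=\mu(J)>0$ and $\nu_J\le_{\rm cx}\mu_J$. There are finitely many components, and they carry both measures. We can treat them separately.

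A component cannot contain three atoms $x_1<x_2<x_3$. Otherwise we could add or subtract a small signed measure on these points with zero mass and zero mean. This changes $F^{(2)}_\nu$ only on the compact set $[x_1,x_3]\subset J$, and so contradicts extremality. If there is one atom, we apply Lemma 4 to $\mu_J$.

Suppose that $\nu_J=\pi\delta_{x_1}+(1-\pi)\delta_{x_2}$ with $x_1<x_2$. By Lemma 4 it suffices to write $\mu_J=\pi\kappa_1+(1-\pi)\kappa_2$, where $\kappa_i$ is admissible and has mean $x_i$. Let $J=(a,b)$, let $c$ be its midpoint, and let $m_-$ and $m_+$ be the means of $\mu_{[a,c]}$ and $\mu_{[c,b]}$.

If $m_-\le x_1<x_2\le m_+$, take for $\kappa_i$ the mixture of these two distributions with mean $x_i$. The required identity holds because such a mixture is determined by its mean.

Suppose that $x_1<m_-$. Since $\pi x_1\ge L_{\mu_J}(\pi)$, there is $z<c$ such that $\mu_J([a,z])\ge\pi$ and $\kappa_1=\mu_{[a,z]}$ has mean $x_1$. With $\rho=\pi/\mu_J([a,z])\le1$ we have
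$$\mu_J-\pi\kappa_1=(1-\rho)\mu_J+\rho\,\mu_J([z,b])\,\mu_{[z,b]} .$$
After division by $1-\pi$ this is an admissible distribution with mean $x_2$. The case $x_2>m_+$ is symmetric. $\square$

**Example 5** If $Y$ is standard normal, then $\log(1/\Delta_n)\asymp n$ for large $n$. Use (2) on the tail above $\sqrt n$, together with the bound $\mathbb E[Y|Y>x]\le x+1/x$. This gives
$$\Delta_n\ge\theta_n\ge\mathbb E(Y-2\sqrt n)_+\ge e^{-Cn}.$$
Now condition $Y$ on $[-T,T]$, where $K=\lfloor n/128\rfloor=11T^2$ and $T\ge1$. On subintervals of length $1/T$ the density varies by a factor of at most $e$. The conditional mean on any $J\subset[-T,T]$ is therefore at least $\min(|J|,1/T)/(2e)\ge|J|/K$ away from both ends. Lemmas 2 and 5, with (1), give $\Delta_n\le4e^{-K/22}$.

## 5 General Benchmarks

We now approximate an arbitrary benchmark by a balanced one. The approximation is in terms of integrated quantiles, which is weaker than the distance in (1).

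**Lemma 6** *Suppose that $0<\varepsilon<\sigma/3$ and $\theta_k\le\varepsilon$, and put $K=8000k$. There is a $K$-balanced distribution whose quantile function $p$ satisfies*
$$\Big|\int_0^t(p-q)\Big|\le4\varepsilon\quad\text{for }0\le t\le1,\qquad p(1)-p(0)\le16K\sigma .\tag{9}$$

**Proof.** *A step function.* Choose $y_-<\mathbb EY<y_+$ with $\mathbb E(y_--Y)_+=\mathbb E(Y-y_+)_+=2\varepsilon$. Let $\bar q$ be the projection of $q$ on $[y_-,y_+]$. Going from left to right, divide $(0,1)$ into intervals $I_1,\dots,I_r$ such that
$$\int_{I_i}(\bar q-m_i)_+=\varepsilon\quad(i<r),\qquad\int_{I_r}(\bar q-m_r)_+\le\varepsilon,$$
where $m_i$ is the average of $\bar q$ on $I_i$. This is possible by continuity. The process ends because $\bar q$ is bounded, and $r\ge2$ because $\sigma-2\varepsilon>\varepsilon$. Put $w_i=|I_i|$. For $i<r$, the function $\bar q$ takes on $I_i$ a value at most $m_i-\varepsilon/w_i$ and a value at least $m_i+\varepsilon/w_i$.

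Replace $\bar q$ by $m_i$ on each $I_i$. If $w_r(m_r-m_{r-1})\ge\varepsilon$, lower $m_r$ by $\varepsilon/(2w_r)$. Otherwise merge $I_r$ with $I_{r-1}$, keeping the value $m_{r-1}$. We retain the notation for the resulting steps. They satisfy
$$g_i:=m_{i+1}-m_i\ge\frac{\varepsilon}{2\min(w_i,w_{i+1})},\qquad y_-+\frac\varepsilon{2w_i}\le m_i\le y_+-\frac\varepsilon{2w_i}.$$

*A polygon.* On each $I_i$ add the linear function with slope $\varepsilon/(4w_i^2)$ that vanishes at the midpoint. The jumps become $g_i'\in[g_i/2,g_i]$. Regard the result as a continuous function plus a sum of jumps. Replace the $i$th jump by a linear ramp of the same height, centered at the jump, with half-width $\varepsilon/(8g_i)\le\min(w_i,w_{i+1})/4$.

We obtain a continuous, strictly increasing, piecewise linear function $p$ with values in $[y_-,y_+]$. Its pieces are the half-ramps and the remaining parts of the steps. On a half-ramp, length times rise is at least $\frac{\varepsilon}{8g_i}\cdot\frac{g_i}4=\varepsilon/32$. On the other pieces it is at least $\varepsilon/16$.

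Projection, averaging, adjustment of the last step, tilting and ramping change the primitive by at most $2\varepsilon$, $\varepsilon$, $\varepsilon$, $\varepsilon/32$ and $\varepsilon/32$, respectively. This proves the first part of (9). In particular,
$$\Big|\int_I(p-q)\Big|\le8\varepsilon\qquad\text{for every interval }I.\tag{10}$$

*Balance.* Fix $0\le a<b\le1$ and shift all values so that $p(a)=0$. Put $\ell=b-a$, $h=p(b)$ and $S=\int_a^bp$. We claim that
$$\ell h\le4kS+112k\varepsilon .\tag{11}$$
Let $a'=a+\ell/2$. By (10), $\eta:=-16\varepsilon/\ell\le q(a'+)$ and $\int_{a'}^bq\le S+8\varepsilon$. If $q(a'+)>h/2$, then $\ell h/4\le S+8\varepsilon$, and (11) follows.

Otherwise $\int_{a'}^1(q-h/2)_+=\mathbb E(Y-h/2)_+\ge2\varepsilon$, because $h/2\le y_+$. Let $b'$ be the smallest point of $[b,1]$ with $\int_{a'}^{b'}(q-h/2)_+\ge2\varepsilon$. Since $p\ge h$ on $[b,b']$,
$$\int_b^{b'}q=2\int_b^{b'}(q-h/2)+\int_b^{b'}(h-q)\le4\varepsilon+8\varepsilon .$$
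Hence $m_{a'b'}\le(2S+40\varepsilon)/\ell$. As $\theta_k<2\varepsilon$, inequality (2) on $(a',b')$ forces
$$h/2<\eta+k(m_{a'b'}-\eta)\le k(2S+56\varepsilon)/\ell,$$
which proves (11).

If $[a,b]$ contains a whole piece of $p$, then $S\ge\varepsilon/64$, and (11) gives $\ell h\le KS$. If it lies within one piece, then $\ell h=2S$. In the remaining case its interior contains exactly one junction of pieces. Dilate the interval about this point until it first contains a whole piece. The ratio $\ell h/S$ does not change, so again $\ell h\le KS$. This is the balance condition at the lower end. The facts used are invariant under reflection, so it holds at the upper end as well.

Finally, apply (10) to the intervals $\{p>\mathbb EY\}$ and $\{p<\mathbb EY\}$. This gives $\int|p-\mathbb EY|\le2\sigma+16\varepsilon\le8\sigma$, and (7) yields the second part of (9). $\square$

The difference $p-q$ need not be of order $\varepsilon$ in $\mathcal L_1$. Nevertheless, it can be magnified without moving far from $A_{(2)}(Y)$.

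**Lemma 7** *In the setting of Lemma 6, put $R=p-q$ and $\Lambda=\log(k\sigma/\varepsilon)>1$. For $0<\delta\le1$ and $U$ uniform on $(0,1)$,*
$$d\big(q(U)+R(U)/\delta,\ A_{(2)}(Y)\big)\le C\Lambda\varepsilon/\delta^2 .$$

**Proof.** Fix $\eta$ and let $E=\{u:|R(u)|\ge\delta|q(u)-\eta|\}$. Pointwise,
$$\Big(\eta-q-\frac R\delta\Big)_+\le(\eta-q)_+-\frac R\delta1_{\{q<\eta\}}+\frac{|R|}\delta1_E .$$
By (9), the middle term contributes at most $4\varepsilon/\delta$ to the integral. In view of Lemma 1, it remains to show that $\int_E|R|\le C\Lambda\varepsilon/\delta$.

For a level $\zeta$, let $E_\zeta=\{q\le\zeta\le p\}\cup\{p\le\zeta\le q\}$. This is a union of two intervals, and $R$ has constant sign on each. By (10), $\int_{E_\zeta}|R|\le16\varepsilon$.

Consider the grid $\Gamma=\{\eta\}\cup\{\eta\pm\varepsilon(1+\delta)^j:j=0,1,\dots\}$. Suppose that $u\in E$ belongs to no $E_\zeta$ with $\zeta\in\Gamma$. Then $p(u)$ and $q(u)$ lie in the same gap of $\Gamma$. This gap is adjacent to $\eta$, since otherwise its length would be less than $\delta|q(u)-\eta|$. Hence $|R(u)|<\varepsilon$.

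If $\zeta\notin[p(0),p(1)]$, then $E_\zeta\subset E_{p(0)}\cup E_{p(1)}$. By (9), the number of grid points in $[p(0),p(1)]$ is at most
$$3+\frac{2\log(1+16K\sigma/\varepsilon)}{\log(1+\delta)}\le\frac{C\Lambda}\delta .$$
Thus $\int_E|R|\le\varepsilon+16\varepsilon(2+C\Lambda/\delta)$, as required. $\square$

Define
$$k(\varepsilon)=\min\{n:\theta_n\le\varepsilon\},\qquad N(\varepsilon)=\min\{n:\Delta_n\le\varepsilon\}.$$
Both numbers are finite for $\varepsilon>0$.

**Theorem 2** *There is an absolute constant $C$ such that, for every nonconstant integrable $Y$ on a nonatomic probability space and every $0<\varepsilon<\sigma/3$,*
$$k(\varepsilon)\le N(\varepsilon)\qquad\text{and}\qquad N(7\varepsilon)\le C\,k(\varepsilon)\log\log\frac{k(\varepsilon)\,\sigma}{\varepsilon}.$$

**Proof.** The first inequality follows from Theorem 1. For the second, put $k=k(\varepsilon)$, take $K$, $p$, $R$ and $\Lambda$ from Lemmas 6 and 7, and let $M=128K$.

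Let $X\in A_{(2)}(Y)$. By (9) and Lemma 1, $X$ is within $4\varepsilon$ of a variable that dominates $p(U)$ in the second order. Lemma 5 provides uniform variables $U_1,\dots,U_M$ such that
$$V=\frac1M\sum_jp(U_j)\quad\text{satisfies}\quad\mathbb E(V-X)_+\le5\varepsilon .$$
For $0<\delta\le1$ we have
$$V=\frac{1-\delta}M\sum_jq(U_j)+\delta W,\qquad W=\frac1M\sum_j\Big(q(U_j)+\frac{R(U_j)}\delta\Big).$$
Lemma 7 and the convexity of $A_{(2)}(Y)$ give $d(W,A_{(2)}(Y))\le C\Lambda\varepsilon/\delta^2$. Therefore
$$d\big(V,\operatorname{conv}_{n+M}A_{(1)}(Y)\big)\le\delta\Delta_n+C\Lambda\varepsilon/\delta .$$
The set $\operatorname{conv}_{n+M}A_{(1)}(Y)$ is stable under the addition of nonnegative integrable variables. The same bound thus holds for $\max(V,X)$, which is within $5\varepsilon$ of $X$. Consequently, with $B=C\Lambda\varepsilon\ge\varepsilon$ for a suitable absolute $C$,
$$\Delta_{n+M}\le\delta\Delta_n+\frac B{4\delta}\qquad\text{for all }n\ge1,\ 0<\delta\le1 .$$

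If $\Delta_n\ge B$, the choice $\delta=\frac12\sqrt{B/\Delta_n}$ gives $\Delta_{n+M}\le\sqrt{B\Delta_n}$. The numbers $x_i=\max(1,\Delta_{1+iM}/B)$ therefore satisfy
$$x_{i+1}\le\sqrt{x_i},\qquad x_0\le2\sigma/\varepsilon .$$
For $i=\lceil\log_2\log_2(2\sigma/\varepsilon)\rceil$ we obtain $\Delta_{1+iM}\le2B$. Now apply (4) with $r=\lceil12k\log(2B/\varepsilon)\rceil$. It gives $\Delta_{1+iM+r}\le7\varepsilon$. Finally,
$$1+iM+r\le Ck(1+\log\Lambda),$$
and the term 1 can be absorbed because $\log\Lambda>\log\log3>0$. $\square$

If $Y\in\mathcal L_s$ for some $s>1$, then (3) shows that $k(\varepsilon)$ is at most polynomial in $1/\varepsilon$. The extra factor in Theorem 2 is then $O(\log\log(1/\varepsilon))$.

No factor of smaller order serves all benchmarks, even if 7 is replaced by a larger constant.

**Theorem 3** *Fix $c\ge1$. Let $Y$ be uniform on $\{1,\dots,r\}$ and let $\varepsilon=1/r$. Then $k(\varepsilon)\le4$ and $k(\varepsilon)\sigma/\varepsilon\le4r^2$, while*
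$$N(c\varepsilon)\ge(1-o(1))\log_2\log r\qquad\text{as }r\to\infty .$$

**Proof.** Consider an interval with $g=q(b-)-q(a+)$. If $g\ge2$, then $m_{ab}$ is at least $(g-1)/2\ge g/4$ away from both extreme values, and both integrals defining $\theta_4$ vanish. If $g\le1$, they are at most $1/r$. Thus $k(\varepsilon)\le4$. Clearly $\sigma\le r$.

Let $T$ be uniform on $[\frac12,r+\frac12]$ and let $X$ be its projection on $[1,r]$. Unbiased random rounding of $X$ to an adjacent integer has the distribution of $Y$. Hence $X\le_{\rm cx}Y$ and $\mathbb EY^2-\mathbb EX^2\le1/4$.

Suppose that $\Delta_n\le c/r$. By Lemma 2 there is $Z=\sum_{j=1}^n\alpha_jY_j$ with $Y_j\sim Y$ and $\mathbb E(Z-X)_+\le2c/r$. Arrange the weights in nonincreasing order and put $\alpha_{n+1}=0$. Since the means agree, $\|Z-X\|\le4c/r$ and $\|Z-T\|\le5c/r$. Moreover,
$$\mathbb E\sum_j\alpha_j(Y_j-Z)^2=\mathbb EY^2-\mathbb EZ^2\le\tfrac14+2r\|Z-X\|\le9c .$$
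By Markov's inequality, there is an event of probability at least $1/2$ on which
$$|Z-T|\le20c/r,\qquad\sum_j\alpha_j(Y_j-Z)^2\le36c .$$
On this event $|Y_j-Y_1|\le12\sqrt{c/\alpha_j}$ whenever $\alpha_j>0$.

Modulo 1, the variable $Z$ equals $\sum_j\alpha_j(Y_j-Y_1)$. Suppose that $i=0$ or $\alpha_i>0$. On our event, the sum of the first $i$ terms takes at most
$$P_i=\prod_{j\le i}25\sqrt{c/\alpha_j}$$
values, where $P_0=1$. The sum of the other terms is at most $12n\sqrt{c\alpha_{i+1}}$ in absolute value. Since $T$ is uniform modulo 1,
$$\frac12\le2P_i\Big(12n\sqrt{c\alpha_{i+1}}+\frac{20c}r\Big).$$
As long as $P_i\le r/(160c)$, this implies $\alpha_{i+1}>0$ and $P_{i+1}\le DP_i^2$, where $D=2400cn$. Because $\alpha_{n+1}=0$, there is a first $i\le n$ with $P_i>r/(160c)$. For this index
$$r\le DP_i\le D^{2^i}\le(2400cn)^{2^n}.$$
Taking logarithms twice completes the proof. $\square$
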